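# Proximity Gaps for Linear Codes below, at and beyond the 1.5 Johnson Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear code of length $n$ and relative distance $\Delta$, Gao, Kan and Li proved that a line of words has $O_\Delta(n/\eta^3)$ bad combining points when the radius $\delta$ is at least $\eta$ below the one-and-a-half Johnson bound $\delta^*=1-\sqrt[3]{1-\Delta}$. Later work reduced this to $O_\Delta(n/\eta)$. Whether the radius can be raised to the Johnson bound has remained open. We prove three results for each fixed $\Delta\in(0,1)$.

First, for fixed $\delta<\delta^*$ and large $n$, there are at most $L(\lfloor\delta n\rfloor+1)$ bad points, where $L\le1+1/(1-\delta)$ is an explicit integer. For all but finitely many $\delta$, this number is attained exactly over every field with more than $Ln$ elements.

Second, the number of bad points remains $O_\Delta(n)$ for $c_\Delta n^{1/3}$ errors beyond $\delta^*n$, and remains polynomial for $O(\sqrt n)$ errors beyond it. Both exponents are optimal when $\Delta=7/8$.

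Third, for fixed $\delta\in(\delta^*,1)$ and all large $n$ and $q$, some linear code over $\mathbb F_q$ of relative distance at least $\Delta$ has a line with $\min\{q,2^n\}^{\Omega(1)}$ bad points. So no error bound $\mathrm{poly}(n)/q$ holds for all linear codes up to the Johnson bound.

Our upper bounds hold over every finite field and for mutual correlated agreement.

## 1 Introduction

Many proof systems must check that several words $\pi_0,\dots,\pi_l\in\mathbb F_q^n$ are close to a linear code $C$. Following [RVW13], they usually test a single random linear combination. This is sound if the code has a *proximity gap* [Ben+20b]: unless the words agree with codewords on a large common set of positions, few combinations are close to $C$.

The basic case is a line $\pi_1+\alpha\pi_2$. A point $\alpha\in\mathbb F_q$ is *bad at radius $\delta$* if $\pi_1+\alpha\pi_2$ agrees with a codeword on some set of at least $(1-\delta)n$ positions on which $\pi_1$ and $\pi_2$ do not both agree with codewords. The soundness error is the number of bad points divided by $q$.

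Suppose we know only that $C$ has relative distance at least $\Delta$, and put
$$\delta^*=1-\sqrt[3]{1-\Delta}.$$
The main theorem of Gao, Kan and Li [GKL24, Theorem 3 and Corollary 1] bounds the number of bad points by $2\Delta n/(9(1-\Delta)\eta^3)$ for $\delta\le\delta^*-\eta$ and small $\eta>0$. This leaves two questions. *What is the true number of bad points? How far can the radius be increased?*

### 1.1 Our results

Fix $\Delta\in(0,1)$. For $0<\delta\le\delta^*$, let $L=L(\Delta,\delta)$ be the least positive integer such that
$$1-\delta>\frac1{L+1}+\frac{L(1-\Delta)}2 .$$
It satisfies $L\le 1+1/(1-\delta)$, and $L=1$ exactly when $\delta<\Delta/2$.

**Theorem 1 (Informal).** *Fix $0<\delta<\delta^*$ and let $n$ be large. For every linear code of relative distance at least $\Delta$, every line has at most $L(\lfloor\delta n\rfloor+1)$ bad points. Except for finitely many $\delta$, some code and line attain this bound whenever $q>Ln$.*

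The formal statements are Theorems 4 and 6. The gap $\eta$ no longer multiplies $n$. It only affects how large $n$ must be. The next result removes the gap altogether and crosses the 1.5 Johnson bound.

**Theorem 2 (Informal).** *Let $h\ge0$ and $\delta\le\delta^*+h/n$. For every linear code of relative distance at least $\Delta$, every line has at most $n^{O_\Delta(1+h^2/n)}$ bad points. If $h\le c_\Delta n^{1/3}$, it has $O_\Delta(n)$ bad points.*

See Theorem 5. For $\Delta=7/8$ and large fields of characteristic two, Theorem 7 shows that the linear bound fails at $h=5n^{1/3}$, and that no polynomial bound holds when $h/\sqrt n\to\infty$. For every $\Delta$, a constant increase of the radius is impossible.

**Theorem 3 (Informal).** *Fix $\delta\in(\delta^*,1)$. For all large $n$ and all large prime powers $q$, some linear code in $\mathbb F_q^n$ of relative distance at least $\Delta$ has a line with $\min\{q,2^n\}^{\Omega(1)}$ bad points.*

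See Theorem 8. It includes prime fields, and it applies already to ordinary correlated agreement. It concerns specially constructed codes, so it does not limit particular families such as Reed–Solomon codes.

### 1.2 Related work

Table 1 lists the bounds for general linear codes. The bound for $\delta<\Delta/3$ is due to Roth and Zémor and appears in the extended version of [Ame+17]. With a loss in distance, [BKS18] reached the double Johnson bound and [Ben+20a] reached $\delta^*$. Lossless bounds below $\delta^*$ appear in [GKL24], [Zei24] and [BCGM26]; see also [Gao+25] and the survey [ABF26]. The best that we know of, including later revisions of these papers, have order $n/\eta$.

| | Radius | Number of bad points |
|---|---|---|
| [Ame+17] | $\delta<\Delta/3$ | $\lfloor\delta n\rfloor+1$ |
| [Ben+20a] | $\delta^*-\eta$ | $O_\Delta(1/\eta^2)$, with a loss in distance |
| [GKL24] | $\delta^*-\eta$ | $O_\Delta(n/\eta^3)$ |
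| [BCGM26], revised [GKL24] | $\delta^*-\eta$ | $O_\Delta(n/\eta)$ |
| This work | fixed $\delta<\delta^*$, large $n$ | $L(\lfloor\delta n\rfloor+1)$ |
| This work | $\delta^*+c_\Delta n^{-2/3}$ | $O_\Delta(n)$ |
| This work | $\delta^*+O(n^{-1/2})$ | $\mathrm{poly}(n)$ |
| This work (lower bound) | fixed $\delta>\delta^*$, large $n$ and $q$ | $\min\{q,2^n\}^{\Omega(1)}$ for some codes |

Table 1: Bad points on a line, for linear codes of relative distance at least $\Delta$.

Cascudo et al. [Cas+26] describe the gap between $\delta^*$ and the Johnson bound $1-\sqrt{1-\Delta}$ as open. They reach the Johnson bound by imposing out-of-domain constraints. Theorem 3 shows that minimum distance alone cannot give error $\mathrm{poly}(n)/q$ anywhere inside this gap.

Larger radii are known for special codes. These include Reed–Solomon codes [Ben+20b, Ben+25, Hab25, Jer26], and subspace-design and random codes [GG25]. Jo [Jo26] gives a polynomial bound for Reed–Solomon codes at a constant number of errors beyond the Johnson bound, which is similar in spirit to Theorem 2.

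The closest lower bound is the tightness example of [Ben+20a]. It has characteristic two, $\Delta\approx7/8$ and $q=n$, so it has at most $n$ bad points. Superlinear examples for Reed–Solomon codes at or beyond the Johnson bound appear in [Ben+25, CS25]. Large decoding lists are turned into bad points in [GYXK26]. That route cannot give Theorem 3 below the Johnson bound, where lists have constant size.

### 1.3 Applications

Our upper bounds can replace the bound of [GKL24] in the analysis of batching and folding. With the parameters of the numerical example in [GKL24], the bound on the number of bad points drops from more than $2^{18}n$ to less than $n$. Section 6 gives the details.

## 2 Technical overview

### 2.1 Heavy lines and light points

Attach a nearby codeword to each bad point. Any two of these codewords lie on a line of codewords, and the agreement sets along such a line form a sunflower, as in [GKL24]. We call the line *heavy* if the core of the sunflower is large.

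There are at most $L$ heavy lines, and each carries at most $\lfloor\delta n\rfloor+1$ bad points. Every other line carries a bounded number. The triple counting of [Ben+20a] then shows that only a bounded number of points, which we call *light*, avoid all heavy lines. If there are exactly $L$ heavy lines, there is no room for a light point. This gives the exact bound.

### 2.2 Crossing the 1.5 Johnson bound

Triple counting gives nothing when $\delta\ge\delta^*$. Instead we restrict all agreement sets to one well-chosen agreement set. The restrictions that are not too small give vectors in $\mathbb R^n$ whose inner products are at most slightly positive. Bounds for spherical codes limit their number, and the thresholds $n^{1/3}$ and $\sqrt n$ come from those bounds.

### 2.3 Lower bounds

Suppose a code has many words of weight $w$, while all its three-dimensional subspaces have support at least about $3w$. A random subcode of codimension two then has distance about $3w$, and the words of weight $w$ give distinct bad points on one line.

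We construct such a code over every large field from a sparse random parity-check matrix. We then apply a linear map that sends words of weight $jw$ to words vanishing on about a $y^j$ fraction of positions. This yields $1-\delta\approx y$ and $1-\Delta\approx y^3$.

## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$. For $B\subseteq[n]$, let $\pi[B]$ be the restriction of the word $\pi$ to $B$, and let $C[B]=\{c[B]:c\in C\}$. Throughout, $\Delta,\delta\in(0,1)$ and
$$\rho=1-\Delta,\qquad a=1-\delta,\qquad E=\lfloor\delta n\rfloor .$$

### 3.1 Linear codes

If $C$ has relative distance at least $\Delta$, then distinct codewords agree on at most $\rho n$ positions.

For a linear code $W$, let $W_S$ be the space of its words supported in $S$. The *generalized Hamming weight* $d_j(W)$ is the least $|S|$ with $\dim W_S\ge j$ [Wei91]. It is determined by ranks of submatrices of a generator matrix, so it is unchanged by field extension.

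In a binary space of dimension $j$, each position of the support is nonzero in $2^{j-1}$ of the $2^j-1$ nonzero words. Hence binary codes satisfy
$$d_2\ge\tfrac32d_1,\qquad d_3\ge\tfrac74d_1. \tag{1}$$

### 3.2 Correlated agreement

Words $\pi_1,\pi_2$ have *$\delta$-correlated agreement* with $C$ if $\pi_1[B],\pi_2[B]\in C[B]$ for some $B$ with $|B|\ge an$.

**Definition 1 (Bad combining points).** $\mathrm{Bad}_\delta(\pi_1,\pi_2)$ is the set of $\alpha\in\mathbb F_q$ for which some $B\subseteq[n]$ satisfies
$$|B|\ge an,\qquad(\pi_1+\alpha\pi_2)[B]\in C[B],\qquad \pi_i[B]\notin C[B]\ \text{ for some }i\in\{1,2\}.$$

This is the exceptional set for mutual correlated agreement [Arn+24], and it grows with $\delta$. If $\pi_1,\pi_2$ have no $\delta$-correlated agreement, it consists of all $\alpha$ for which $\pi_1+\alpha\pi_2$ is $\delta$-close to $C$. That is the set bounded in the main theorem of [GKL24].

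### 3.3 Spherical codes

Let $\mathrm{Sph}(n,\tau)$ be the largest number of unit vectors in $\mathbb R^n$ with pairwise inner products at most $\tau$. The following estimates are known. The first is an explicit form of a theorem of Balla [Bal23], whose argument we follow. The second uses Welch's inequality [Wel74].

**Lemma 1.**

1. $\mathrm{Sph}(n,n^{-2/3}/5)<3n$.
2. *If $0<\tau\le1/5$, then $\mathrm{Sph}(n,\tau)\le\tau^{-(44\tau^2n+3)}$.*

*Proof.* Let $v_1,\dots,v_m$ be unit vectors with pairwise inner products at most $\tau$. We use the inequality $\|G\|_F^2\ge(\operatorname{tr}G)^2/\operatorname{rank}G$ for nonzero real symmetric $G$.

(1) Write the Gram matrix as $G=I+P-Q$, where $P$ and $Q$ are the entrywise positive and negative parts of $G-I$. Since $G$ is positive semidefinite, the largest eigenvalue of $Q$ is at most $1+\tau m$. By Perron–Frobenius, this eigenvalue is the operator norm of $Q$. So the row sums $r_i$ of $Q$ satisfy $\sum_i r_i^2\le(1+\tau m)^2m$.

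Let $s_i=\sum_jQ_{ij}^2$ and $y_i=-\sum_jQ_{ij}v_j$. Then
$$s_i^2=\langle v_i,y_i\rangle^2\le\|y_i\|^2\le s_i+\tau r_i^2 .$$
As $s_i-1\le s_i^2-s_i$, we get $s_i\le1+\tau r_i^2$. Therefore
$$\frac mn\le\frac{\|G\|_F^2}m\le2+\tau^2m+\tau(1+\tau m)^2 .$$
For $m=3n$ and $\tau=n^{-2/3}/5$, the right side is at most $2+\frac3{25}+\frac{64}{125}<3$. This is a contradiction.

(2) Let $k=\lceil22\tau^2n\rceil\le n$, and let $X=\langle v_i,v_j\rangle$ for independent uniform $i,j$. The matrix $(\langle v_i,v_j\rangle^k)$ has trace $m$ and rank at most
$$\binom{n+k-1}k\le(2en/k)^k\le(2\tau)^{-2k}.$$
So $\mathbb EX^{2k}\ge(2\tau)^{2k}$, and hence $\mathbb E|X|^{2k+1}\ge(2\tau)^{2k+1}\ge8\tau^{2k+1}$.

On the other hand, $\mathbb EX^{2k+1}=\|\mathbb E\,v_i^{\otimes(2k+1)}\|^2\ge0$. Thus
$$\mathbb E|X|^{2k+1}\le2\,\mathbb E\max\{X,0\}^{2k+1}\le2\tau^{2k+1}+2/m .$$
It follows that $m\le\tau^{-(2k+1)}$. □

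## 4 Main proof

For a positive integer $L$, put
$$\sigma_L(\delta)=1-\delta-\frac1{L+1}-\frac{L\rho}2 .$$
Thus $L(\Delta,\delta)$ is the least $L$ with $\sigma_L(\delta)>0$.

**Lemma 2.** *If $0<\delta\le\delta^*$, then $L(\Delta,\delta)$ exists and is at most $1+1/a$.*

*Proof.* We have $\rho\le a^3$. So it suffices to find an integer $m=L+1\in[2,2+1/a]$ for which $f=ma-\binom m2a^3$ exceeds $1$.

- If $a\ge2/3$, take $m=2$. Then $f-1=(1-a)(a^2+a-1)>0$.
- If $1/2\le a\le2/3$, take $m=3$. Then $f=3(a-a^3)$ is concave in $a$, with values $9/8$ and $10/9$ at the endpoints.
- If $a<1/2$, take $m=\lfloor1/a\rfloor+2$ and put $x=ma\in[1+a,1+2a]$. Then $f=x-\frac a2x(x-a)$ is concave in $x$. It equals $1+\frac a2(1-a)$ at the left endpoint and is at least $1+\frac a2$ at the right endpoint. □

In the rest of this section, $C\subseteq\mathbb F_q^n$ is any linear code of relative distance at least $\Delta$, and $\pi_1,\pi_2\in\mathbb F_q^n$ are arbitrary.

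**Theorem 4.** *Let $0<\delta<\delta^*$, and let $L$ be a positive integer with $\sigma=\sigma_L(\delta)>0$. Put*
$$M_0=\frac{2+\delta/\sigma}{(1-\delta)^3-(1-\Delta)} .$$
*Then*
$$|\mathrm{Bad}_\delta(\pi_1,\pi_2)|\le(L-1)(E+1)+\max\{E+1,M_0\}.$$
*In particular, $|\mathrm{Bad}_\delta(\pi_1,\pi_2)|\le L(\lfloor\delta n\rfloor+1)$ whenever $n\ge M_0/\delta$.*

**Theorem 5.** *There are $K,c>0$, depending only on $\Delta$, such that the following hold for all $n\ge2$, $h\ge0$ and $\delta\le\delta^*+h/n$.*

1. *If $h\le cn^{1/3}$, then $|\mathrm{Bad}_\delta(\pi_1,\pi_2)|\le Kn$.*
2. *In all cases, $|\mathrm{Bad}_\delta(\pi_1,\pi_2)|\le n^{K(1+h^2/n)}$.*

We first fix some notation. For each bad $\alpha$, choose a codeword $c_\alpha$ that agrees with $\pi_1+\alpha\pi_2$ on a set $B$ as in Definition 1. Let $B_\alpha\supseteq B$ be the set of all positions where they agree. Then $|B_\alpha|\ge n-E\ge an$, and $\pi_1[B_\alpha],\pi_2[B_\alpha]$ are not both in $C[B_\alpha]$.

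**Definition 2.** A *code line* is a pair $\Lambda=(v_1,v_2)\in C^2$. Its *core* is
$$D_\Lambda=\{j:\pi_1[j]=v_1[j]\text{ and }\pi_2[j]=v_2[j]\}.$$
A bad point $\alpha$ *lies on* $\Lambda$ if $c_\alpha=v_1+\alpha v_2$.

By linearity, two distinct bad points lie on exactly one common code line.

**Lemma 3.** *Let $\Lambda$ be a code line.*

1. *If $\alpha$ lies on $\Lambda$, then $D_\Lambda\subsetneq B_\alpha$. If $\beta\ne\alpha$ also lies on $\Lambda$, then $B_\alpha\cap B_\beta=D_\Lambda$.*
2. *If a bad point $\alpha$ does not lie on $\Lambda$, then $|B_\alpha\cap D_\Lambda|\le\rho n$. If $\Lambda'\ne\Lambda$, then $|D_\Lambda\cap D_{\Lambda'}|\le\rho n$.*
3. *At most $E+1$ bad points lie on $\Lambda$. If $|D_\Lambda|<n-E$, then at most $1+E/(n-E-|D_\Lambda|)$ do.*

*Proof.* (1) The inclusion is immediate. It is strict because $\pi_1$ and $\pi_2$ both agree with codewords on $D_\Lambda$. If $j\in B_\alpha\cap B_\beta$, the affine function $z\mapsto(\pi_1-v_1)[j]+z(\pi_2-v_2)[j]$ has two zeros, so $j\in D_\Lambda$.

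(2) The distinct codewords $c_\alpha$ and $v_1+\alpha v_2$ agree on $B_\alpha\cap D_\Lambda$. Likewise, $\Lambda$ and $\Lambda'$ differ in some component, and those two codewords agree on $D_\Lambda\cap D_{\Lambda'}$.

(3) By (1), the sets $B_\alpha\setminus D_\Lambda$ for $\alpha$ on $\Lambda$ are nonempty and disjoint. If $|D_\Lambda|\ge n-E$, there are at most $E$ of them. Otherwise each has size at least $n-E-|D_\Lambda|\ge1$, so their number is at most
$$\frac{n-|D_\Lambda|}{n-E-|D_\Lambda|}=1+\frac E{n-E-|D_\Lambda|}\le E+1 .\qquad\square$$

### 4.1 Upper bound on the number of heavy lines

Fix $L$ with $\sigma=\sigma_L(\delta)>0$, and put $t=1+\delta/\sigma$. Here we do not assume $\delta<\delta^*$. A code line is *heavy* if $|D_\Lambda|>(a-\sigma)n$. A bad point is *light* if it lies on no heavy line. Let $Y$ be the set of light points.

**Lemma 4.** *There are at most $L$ heavy lines. If there are exactly $L$, then $Y=\emptyset$. A code line that is not heavy contains at most $t$ bad points.*

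*Proof.* Suppose $L+1$ subsets of $[n]$ have size greater than $(a-\sigma)n$ and pairwise intersections of size at most $\rho n$. By inclusion–exclusion, their union has size greater than
$$(L+1)\Big(\frac1{L+1}+\frac{L\rho}2\Big)n-\binom{L+1}2\rho n=n,$$
which is impossible. By Lemma 3(2), the cores of $L+1$ heavy lines would be such a family. So would the cores of $L$ heavy lines together with $B_\alpha$ for a light point $\alpha$.

If $\Lambda$ is not heavy, then $n-E-|D_\Lambda|\ge\sigma n$. Lemma 3(3) now gives the last claim. □

### 4.2 Upper bound on the number of light points

**Lemma 5.** *If $a^3>\rho$, then $|Y|\le(t+1)/(a^3-\rho)$.*

*Proof.* Let $M=|Y|>0$, and let $d(j)$ count the $\alpha\in Y$ with $j\in B_\alpha$. By convexity,
$$\sum_{\alpha,\beta,\gamma\in Y}|B_\alpha\cap B_\beta\cap B_\gamma|=\sum_jd(j)^3\ge n(aM)^3 .$$
If $\alpha\ne\beta$ and $\gamma$ is not on their code line, the summand is at most $\rho n$ by Lemma 3. A code line through a light point is not heavy, so there are at most $M^2+tM^2$ other triples. Each contributes at most $n$. Hence $a^3M^3\le\rho M^3+(t+1)M^2$. □

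For $a^3\le\rho$ we use the following lemma instead.

**Lemma 6.** *Let $\mu=\min\{a,1-a\}$ and $0<\theta<\mu^2/3$. Let $P_1,\dots,P_m$ be subsets of a nonempty set $\Omega$ with $|\Omega|\le n$. Suppose $P_i$ has density $x_i$ in $\Omega$, and all pairwise intersections have density at most $a^2+\theta$. Then*
$$\sum_i(x_i-a+\theta)\le\frac{1+2\theta\,\mathrm{Sph}(n,3\theta/\mu^2)}a .$$

*Proof.* Removing the sets with $x_i<a-\theta$ only increases the left side. So assume that $m\ge1$ and that $x_i\ge a-\theta$ for all $i$. Let $\bar x$ be the mean of the $x_i$.

Cauchy–Schwarz, applied to $\sum_i\mathbf 1_{P_i}$, gives $(m\bar x)^2\le m+m^2(a^2+\theta)$. So $\bar x\le a+(\theta+1/m)/a$, and
$$\sum_i(x_i-a+\theta)\le(1+2\theta m)/a .$$

It remains to bound $m$. Give $\mathbb R^\Omega$ the inner product that averages over $\Omega$, and let $f_i=\mathbf 1_{P_i}-a$. Every entry of $f_i$ has absolute value at least $\mu$, so $\|f_i\|\ge\mu$. For $i\ne j$,
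$$\langle f_i,f_j\rangle\le a^2+\theta-2a(a-\theta)+a^2\le3\theta .$$
Normalizing the $f_i$ gives $m\le\mathrm{Sph}(n,3\theta/\mu^2)$. □

**Proposition 1.** *There is $K_1=K_1(\Delta)\ge1$ such that, for $0<\epsilon\le1/(5K_1)$,*
$$|\mathrm{Bad}_{\delta^*+\epsilon}(\pi_1,\pi_2)|\le K_1\big(n+1/\epsilon+\mathrm{Sph}(n,K_1\epsilon)\big).$$

*Proof.* Let $a_*=\rho^{1/3}$, $L=L(\Delta,\delta^*)$ and $\sigma_*=\sigma_L(\delta^*)\in(0,a_*)$. Put $\delta=\delta^*+\epsilon$ and $\theta=6\epsilon/a_*$. By taking $K_1$ large we may assume $\epsilon\le\sigma_*/2$. Then
$$\sigma_L(\delta)\ge\sigma_*/2,\qquad t\le1+2/\sigma_*,\qquad a_*/2\le a\le a_* .$$
So $t$, $1/a$ and $1/\mu$ are bounded in terms of $\Delta$. We may therefore also assume $3\theta/\mu^2\le K_1\epsilon\le1/5$. Since $\rho-a^3\le3\epsilon$, we have
$$\rho/a\le a^2+\theta. \tag{2}$$

By Lemmas 3 and 4, the heavy lines contain at most $Ln$ bad points. Suppose $M=|Y|>0$. By Cauchy–Schwarz,
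$$\sum_{\alpha,\beta\in Y}|B_\alpha\cap B_\beta|\ge\frac1n\Big(\sum_{\alpha\in Y}|B_\alpha|\Big)^2\ge aM\sum_{\alpha\in Y}|B_\alpha| .$$
So we can fix $\alpha\in Y$ such that the densities $x_\beta=|B_\alpha\cap B_\beta|/|B_\alpha|$ satisfy $\sum_{\beta\in Y}x_\beta\ge aM$.

The code lines through $\alpha$ partition $Y\setminus\{\alpha\}$ into parts of size at most $t$. Hence $Y\setminus\{\alpha\}$ splits into at most $t$ classes, each meeting every part at most once. Within a class, the sets $B_\alpha\cap B_\beta$ are the cores of distinct code lines. By Lemma 3(2) and inequality (2), their pairwise intersections have density at most $a^2+\theta$ in $B_\alpha$.

Apply Lemma 6 to each class, with $\Omega=B_\alpha$. The term $\beta=\alpha$ contributes at most $2$, so
$$\theta M\le\sum_{\beta\in Y}(x_\beta-a+\theta)\le2+\frac ta\big(1+2\theta\,\mathrm{Sph}(n,K_1\epsilon)\big).$$
Dividing by $\theta$ proves the claim for large enough $K_1$. □

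### 4.3 Proof of Theorems 4 and 5

*Proof of Theorem 4.* If there are $L$ heavy lines, they contain all bad points by Lemma 4. Lemma 3(3) then gives the bound $L(E+1)$. Otherwise the heavy lines contain at most $(L-1)(E+1)$ bad points, and $|Y|\le M_0$ by Lemma 5. □

*Proof of Theorem 5.* Let $c=1/(5K_1)$. For part 1, apply Proposition 1 with $\epsilon=cn^{-2/3}$, and then Lemma 1(1). This gives at most $K_1(4+5K_1)n$ bad points.

For part 2 there are three ranges of $h$.

- If $h\le cn^{1/3}$, use part 1.
- If $cn^{1/3}<h\le cn$, apply Proposition 1 with $\epsilon=h/n$. Then $\tau=K_1\epsilon$ lies in $[1/(5n),1/5]$. Lemma 1(2) gives $\mathrm{Sph}(n,\tau)\le(5n)^{44K_1^2h^2/n+3}$.
- If $h>cn$, note that the sets $B_\alpha$ are distinct by Lemma 3(1). So there are at most $2^n\le n^{h^2/(c^2n)}$ bad points.

Since $n\ge2$, a large enough $K$ covers all three ranges. □

## 5 Lower bounds for linear codes

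Say that $(n,q,\Delta,\delta)$ *admits $T$ bad points* if there are a nonzero linear code $C\subseteq\mathbb F_q^n$ of relative distance at least $\Delta$ and words $\pi_1,\pi_2$ such that:

- $\pi_1,\pi_2$ have no $\delta$-correlated agreement with $C$, and
- $\pi_1+\alpha\pi_2$ is $\delta$-close to $C$ for at least $T$ values of $\alpha$.

### 5.1 The bound of Theorem 4 is attained

For $L=L(\Delta,\delta)$, minimality gives $La-\binom L2\rho\le1$. Since $L\le1+\rho^{-1/3}$, equality holds for only finitely many $\delta$ once $\Delta$ is fixed.

**Theorem 6.** *Let $0<\delta<\delta^*$ and $L=L(\Delta,\delta)$, and suppose $La-\binom L2\rho\ne1$. For all large $n$ and all prime powers $q>Ln$, the tuple $(n,q,\Delta,\delta)$ admits $L(E+1)$ bad points.*

*Proof.* Choose $p\in(0,\rho)$ with $La-\binom L2p<1$. Lemma 2 gives $(L-1)p<\rho/a<a$. So for large $n$ we can partition $[n]$ into the following labelled blocks:

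- one of size $\lceil pn\rceil$ for each pair $\{i,i'\}\subseteq[L]$;
- one of size $n-E-1-(L-1)\lceil pn\rceil$ for each singleton $\{i\}\subseteq[L]$;
- one labelled $\emptyset$, containing the remaining positions.

Let $D_i$ be the union of the blocks whose label contains $i$. Then $|D_i|=n-E-1<an$, and $|D_i\cap D_{i'}|=\lceil pn\rceil$ for $i\ne i'$.

Let $\omega$ generate $\mathbb F_q^\times$. Define words $x_i,y_i$ that vanish on $D_i$ and satisfy
$$x_i[j]=-\omega^{in}(\omega^j)^{2i+1},\qquad y_i[j]=(\omega^j)^{2i}\qquad(j\notin D_i).$$
Consider a word $z=\nu\mathbf 1+\sum_i(\lambda_ix_i+\mu_iy_i)$, and call $i$ *active* if $(\lambda_i,\mu_i)\ne(0,0)$. On a block that is disjoint from $D_i$ for some active $i$, the entry $z[j]$ is a fixed nonzero polynomial in $\omega^j$ of degree at most $2L+1$. So $z$ has at most $Z=2^L(2L+1)$ zeros outside $\bigcap_{i\text{ active}}D_i$. Take $n$ so large that $\lceil pn\rceil+2Z\le\rho n$.

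Let $C$ consist of the words $z$ with $\sum_i\lambda_i=\sum_i\mu_i=0$. A nonzero codeword is constant or has two active indices. In both cases it has at most $\rho n$ zeros.

Let $\pi_1=x_1$ and $\pi_2=y_1$. For each $i$, we have $\pi_1+\alpha\pi_2\equiv x_i+\alpha y_i\pmod C$. The right side has weight $E$ when $\alpha=\omega^{in+j}$ with $j\notin D_i$. These $L(E+1)$ values of $\alpha$ are distinct because $q-1\ge Ln$.

Finally, let $v_1,v_2\in C$ and consider the words $\pi_1-v_1$ and $\pi_2-v_2$. Each has an active index. If two different indices are active among them, they have at most $\lceil pn\rceil+2Z<an$ common zeros. Otherwise they equal $\nu\mathbf 1+x_i$ and $\nu'\mathbf 1+y_i$ for a single $i$. Their common zero set is then $D_i$ if $\nu=\nu'=0$, and has size at most $Z$ otherwise. So there is no $\delta$-correlated agreement. □

### 5.2 The exponents in Theorem 5

The next lemma turns low-weight words into bad points.

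**Lemma 7.** *Let $q\ge4^{N+1}$, and let $W\subseteq\mathbb F_q^N$ be a linear code of dimension at least $3$. Let $X\subseteq W$ consist of at most $2^N$ nonzero, pairwise non-proportional words. Then there are a nonzero subcode $C\subseteq W$, words $\pi_1,\pi_2\in W$, and distinct $\alpha_x\in\mathbb F_q$ for $x\in X$, such that:*

1. *every nonzero word of $C$ has weight at least $d_3(W)$;*
2. *for all $v_1,v_2\in C$, the supports of $\pi_1-v_1$ and $\pi_2-v_2$ together cover at least $d_2(W)$ positions;*
3. *$\pi_1+\alpha_x\pi_2$ is congruent modulo $C$ to a multiple of $x$.*

*Proof.* Choose a uniformly random linear map $\phi=(\phi_1,\phi_2):W\to\mathbb F_q^2$. On a given subspace of dimension at most $2$, it fails to be injective with probability at most $2/q$. We require that:

- $\phi$ is injective on $W_S$ whenever $|S|<d_3(W)$;
- $\phi$ is injective on the span of any two words of $X$;
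- $\phi_1(x)\ne0$ for all $x\in X$.

The failure probability is at most $(2^{N+1}+|X|^2)/q<1$, so such a $\phi$ exists. It is surjective, because $d_2(W)<d_3(W)$.

Let $C=\ker\phi$, and choose $\pi_1,\pi_2$ with $\phi(\pi_1)=(1,0)$ and $\phi(\pi_2)=(0,1)$. The first requirement gives (1). The words $\pi_1-v_1$ and $\pi_2-v_2$ are linearly independent, which gives (2).

Put $\alpha_x=\phi_2(x)/\phi_1(x)$. These values are distinct by the second requirement, and $\pi_1+\alpha_x\pi_2-x/\phi_1(x)\in C$. □

**Theorem 7.** *Let $\Delta=7/8$, so that $\delta^*=1/2$. Each of the following holds for infinitely many $n$ and every power of two $q\ge4^{n+1}$.*

1. *For some $\delta\le\frac12+5n^{-2/3}$, the tuple $(n,q,\Delta,\delta)$ admits $(1-o(1))n^{4/3}$ bad points.*
2. *Given a fixed integer $b\ge1$, for some $\delta\le\frac12+8b\,n^{-1/2}$, it admits $(1-o(1))n^b$ bad points.*

*Proof.* Suppose a binary $[m,k]$ code with $k\ge3$ has distance at least $m/2-j$, and has $T$ nonzero words of weight at most $m/2+j$. Here $j\ge0$ is an integer with $j+k\le m/100$.

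Put $r=14j+8k$ and $n=m+r$. To the generator matrix of this code, append that of an $[r,k]$ Reed–Solomon code over $\mathbb F_q$. Let $W$ be the resulting code over $\mathbb F_q$. By (1),
$$d_3(W)\ge\tfrac74\big(\tfrac m2-j\big)+r-k=\tfrac78n,\qquad d_2(W)\ge\tfrac32\big(\tfrac m2-j\big)>\tfrac m2+j+r .$$
The $T$ binary messages give pairwise non-proportional words of weight at most $\frac m2+j+r=\frac n2+8j+4k$. By Lemma 7, the radius $\delta=\frac12+(8j+4k)/n$ admits $T$ bad points. We apply this to two classical families, with $s\to\infty$.

(1) Let $Q=2^s$. An elliptic quadric in $\mathrm{PG}(3,Q)$ has $Q^2+1$ points. Exactly $Q^3+Q$ planes meet it in $Q+1$ points, and the other planes meet it in one point [Hir85]. It therefore defines a $[Q^2+1,4]$ code over $\mathbb F_Q$ with $(Q^3+Q)(Q-1)$ words of minimum weight $Q^2-Q$.

Concatenate this code with the binary simplex code of length $Q-1$, whose nonzero words have weight $Q/2$. The result has $m=(Q^2+1)(Q-1)$ and $k=4s$. It has $T=Qm$ words of minimum weight $\frac m2-\frac{Q-1}2$. Take $j=Q/2$. Then $n=(1+o(1))Q^3$ and $8j+4k=(4+o(1))Q$.

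(2) Let $m=2^s$, and take the words $\big(\mathrm{Tr}\sum_{i=1}^b\beta_ix^{2i-1}\big)_{x\in\mathbb F_m}$ with $\beta_i\in\mathbb F_m$. Weil's bound [LN97, Theorem 5.38] states that $|\sum_x(-1)^{\mathrm{Tr}f(x)}|\le(\deg f-1)\sqrt m$ for every $f$ of odd degree. So we may take $k=bs$, $j=\lceil(b-1)\sqrt m\rceil$ and $T=m^b-1$. Then $n=(1+o(1))m$, and $8j+4k\le8b\sqrt n$ for large $s$. □

### 5.3 Exponentially many bad points at every larger radius

**Theorem 8.** *Let $\Delta\in(0,1)$ and $\delta^*<\delta<1$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all prime powers $q\ge n_0$, the tuple $(n,q,\Delta,\delta)$ admits $\min\{q,2^n\}^c$ bad points.*

We first construct the code to which Lemma 7 will be applied. The construction is related to the locally dense codes of [DMS03] and to the use of kernels of random sign matrices in [BGLR24]. We need in addition a nearly optimal bound on $d_3$, at length $O(w)$ and over every large field.

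**Lemma 8.** *For every $0<\epsilon\le1/2$ there are positive integers $R,g,b$ with the following property. For every prime power $q>b$ and every large multiple $w$ of $g$, some linear code $W\subseteq\mathbb F_q^{Rw}$ contains $2^w$ vectors in $\{0,1\}^{Rw}$ of weight $w$ and satisfies*
$$d_2(W)>2(1-\epsilon)w,\qquad d_3(W)>3(1-\epsilon)w .$$
*The lower bound required of $w$ depends only on $\epsilon$.*

*Proof.* Let $k=\lceil7/\epsilon\rceil$, and choose $g$ with $3\log_2(e(g+1))\le g/(k+2)$. Let $b$ be large in terms of $k$ and $g$. Put
$$R=b^{k+2},\qquad\lambda=\lceil72g\ln b\rceil,\qquad N=Rw,\qquad u=w/g,$$
and assume $w\ge\lambda$. Let $\mathcal X$ be the set of vectors in $\{0,1\}^N$ of weight $w$. Then $|\mathcal X|\ge R^w$.

*Step 1: excluding very small weights.* We use a standard expander argument. Let $D=2\lceil\log_2(33Rg)\rceil+2$, so that $D\le3\log_2R$ for large $b$. Choose $D$ independent random functions $[N]\to[u]$.

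Consider a set of size $s$, where $1\le s\le u/8$. If a function takes no value exactly once on this set, then at least $s/2$ elements repeat an earlier value. This has probability at most $2^s(s/u)^{s/2}=(4s/u)^{s/2}$. The probability that it happens for all $D$ functions on some such set is at most
$$\sum_s\Big(\frac{eN}s\Big)^s\Big(\frac{4s}u\Big)^{sD/2}\le\sum_s\big(4eRg\,2^{1-D/2}\big)^s\le\sum_{s\ge1}3^{-s}<1 .$$

Fix functions for which it does not happen. Let $H_0$ be the matrix whose $Du$ rows are the indicator vectors of their fibres. Every nonempty set of size at most $u/8$ meets some fibre in exactly one element. So every nonzero word of $\ker H_0$ has weight greater than $w/(8g)$.

For $x\in\mathcal X$, each function distributes the $w$ ones of $x$ among $u$ fibres. Hence the number of values of $H_0x$ is at most
$$\binom{w+u}u^D\le(e(g+1))^{uD}\le R^{w/(k+2)}=b^w. \tag{3}$$

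*Step 2: the random matrix.* Let $p$ be the characteristic of $\mathbb F_q$. Choose $i$ with $p^i\le b<p^{i+1}$, and put $m=\lfloor b/p^i\rfloor<p$. Take an additive subgroup $V\subset\mathbb F_q$ of size $p^i$ and an element $\zeta\notin V$. The set $A=V+\{0,\dots,m-1\}\zeta$ has size $m|V|\in[b/2,b]$.

Let $H_1$ be a $kw\times N$ matrix with independent entries. Each entry is *marked* with probability $\lambda/w$. Marked entries are uniform in $A$, and the others are zero. Let $H$ consist of the rows of $H_0$ and $H_1$. Independently, choose $x_0\in\mathcal X$ uniformly, and let $S_0$ be its support. Put
$$W=\ker H+\mathbb F_qx_0 .$$

*Step 3: many words of weight $w$.* By Markov's inequality, with probability at least $1/2$ the columns of $H_1$ indexed by $S_0$ contain at most $2\lambda kw$ marked entries. In that case $H_1x_0=(v_r+y_r\zeta)_{r\le kw}$, where $v_r\in V$ and the $y_r$ are nonnegative integers with sum at most $2\lambda mkw$. The number of such vectors is at most
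$$|V|^{kw}\binom{(2\lambda m+1)kw}{kw}\le(9\lambda b)^{kw}.$$
Together with (3), this gives a fixed set $\Sigma$ of size at most $((9\lambda)^kb^{k+1})^w$ that contains $Hx_0$ with probability at least $1/2$.

Now fix $H$. At most $2^w|\Sigma|$ vectors of $\mathcal X$ have an image that lies in $\Sigma$ and has fewer than $2^w$ preimages in $\mathcal X$. Their proportion in $\mathcal X$ is at most $(2(9\lambda)^k/b)^w$. This is at most $1/8$ for large $b$, because $\lambda=O(g\log b)$.

So with probability at least $3/8$, at least $2^w$ vectors $x\in\mathcal X$ satisfy $Hx=Hx_0$. All of them lie in $W$.

*Step 4: no large subspace on a small set.* We show that the following holds with probability at least $7/8$:
$$\dim(\ker H)_{S\cup S_0}<j\qquad\text{for all }j\in\{1,2,3\}\text{ and }|S|\le(1-\epsilon)jw. \tag{4}$$

First fix a $j$-dimensional space $U\subseteq\ker H_0$, and consider one row of $H_1$. Its marked set can be coupled to contain three independent random sets, each including every position with probability $\lambda/(3w)$. By Step 1, each of these sets misses the support of a given nonzero word of $U$ with probability at most $e^{-\lambda/(24g)}\le b^{-3}$.

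Reveal the three sets in turn, and track the subspace of $U$ that vanishes on the sets revealed so far. While it is nonzero, each new set lowers its dimension, except with probability at most $b^{-3}$. So, except with probability at most $3b^{-3}$, there are $j$ marked positions on which $U$ projects bijectively. Given the other entries of the row, orthogonality to $U$ determines the entries at these positions. Therefore
$$\Pr[\text{the row is orthogonal to }U]\le3b^{-3}+(2/b)^j\le11b^{-j}. \tag{5}$$

Next fix $x_0$, $j$ and $S$. The space $F=(\ker H_0)_{S\cup S_0}$ has dimension at most $4w$. So some set $I$ of $4w$ rows of $H_1$ already cuts $F$ down to $F\cap\ker H_1$.

For each possible $I$, condition on the rows in $I$. If they leave a subspace of $F$ of dimension at least $j$, fix a $j$-dimensional space $U$ inside it. For (4) to fail with this $I$, the other $(k-4)w$ rows must all be orthogonal to $U$. By (5),
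$$\Pr[\dim(F\cap\ker H_1)\ge j]\le2^{kw}(11b^{-j})^{(k-4)w}\le22^{kw}b^{-j(k-4)w}.$$

It suffices to consider sets $S$ of size $\lfloor(1-\epsilon)jw\rfloor$. Since $(k+2)\epsilon\ge7$, their number is at most
$$(6R)^{(1-\epsilon)jw}\le6^{3w}b^{j(k-5)w}.$$
So (4) fails with probability at most $3(216\cdot22^k/b)^w$, which is at most $1/8$ for large $b$.

*Step 5: the generalized weights.* Fix $H$ and $x_0$ for which the conclusions of Steps 3 and 4 both hold. Suppose $U\subseteq W$ has dimension $j\in\{2,3\}$ and support $S$, with $|S|\le(1-\epsilon)jw$. Recall that $\ker H$ has codimension at most one in $W$.

If $x_0\notin U$, then $(U+\mathbb F_qx_0)\cap\ker H$ has dimension at least $j$ and is supported in $S\cup S_0$. This contradicts (4).

If $x_0\in U$, then $S_0\subseteq S$ and $|S\setminus S_0|\le(1-\epsilon)(j-1)w$. The space $U\cap\ker H$ has dimension at least $j-1$. This contradicts (4) for $j-1$ and $S\setminus S_0$. □

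The code in Lemma 8 has small relative distance. The next lemma lets us reach any prescribed distance.

**Lemma 9.** *Let $p,\xi\in(0,1)$, $1\le N\le\xi^2n/2$ and $q>8^{2/\xi}$. There is a linear map $\Phi:\mathbb F_q^N\to\mathbb F_q^n$ with the following property. If the supports of $x,x'\in\mathbb F_q^N$ together cover exactly $s$ positions, then the fraction of common zeros of $\Phi x$ and $\Phi x'$ lies in*
$$[(1-p)^s-\xi,\ (1-p)^s+3\xi].$$

*Proof.* Choose $T_1,\dots,T_n\subseteq[N]$ by including each element independently with probability $p$. We have $2^{N+1}e^{-2\xi^2n}<1$. So by Hoeffding's inequality we can fix these sets such that, for every $S\subseteq[N]$, the fraction of $T_i$ disjoint from $S$ is within $\xi$ of $(1-p)^{|S|}$.

Let row $i$ of $\Phi$ be uniformly random on $T_i$ and zero elsewhere. Call $i$ an *accidental zero* of $x$ if $T_i$ meets the support of $x$ and $(\Phi x)[i]=0$. It suffices to show that, with positive probability, every $x$ has fewer than $\xi n$ accidental zeros.

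Fix a nonempty set $S$, and a set $I$ of $\lceil\xi n\rceil$ rows whose sets $T_i$ meet $S$. Reveal these rows in turn. Let $F$ be the space of vectors supported in $S$ and annihilated by the rows revealed so far. Call a step *idle* if, before the step, $F$ contains a vector with support exactly $S$, and the new row annihilates all of $F$. Given the past, a step is idle with probability at most $1/q$.

Suppose a vector with support exactly $S$ is annihilated by all rows in $I$. Then every step is idle or lowers $\dim F$. So at least $\xi n-N\ge\xi n/2$ steps are idle, which has probability at most $2^nq^{-\xi n/2}$. There are at most $4^n$ pairs $(S,I)$, and $8^nq^{-\xi n/2}<1$. □

*Proof of Theorem 8.* Since $0<a<1$ and $a^3<\rho$, there is $y>a$ with $y^2<a$ and $y^3<\rho$. Choose $\epsilon,\xi\in(0,1/2]$ such that
$$y-\xi\ge a,\qquad y^{2(1-\epsilon)}+3\xi<a,\qquad y^{3(1-\epsilon)}+3\xi\le\rho. \tag{6}$$
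Take $R,g,b$ from Lemma 8. Let $w$ be the largest multiple of $g$ with
$$N:=Rw\le\min\{\xi^2n/2,\ \tfrac12\log_2q-1\}.$$
For large $n$ and $q$, the size conditions of Lemmas 7, 8 and 9 hold. Also $2^w\ge\min\{q,2^n\}^c$ for some $c>0$ depending only on $\Delta$ and $\delta$.

Lemma 8 gives a code $W$ and a set $X\subseteq W$ of $2^w$ vectors in $\{0,1\}^N$ of weight $w$. These vectors are pairwise non-proportional. A space of dimension $d$ contains at most $2^d$ vectors of $\{0,1\}^N$, so $\dim W\ge w\ge3$.

Lemma 7 now gives a subcode $C'$, words $\pi_1',\pi_2'$ and $2^w$ distinct points $\alpha_x$. Take $\Phi$ from Lemma 9, with $p$ defined by $(1-p)^w=y$. Put $C=\Phi(C')$ and $\pi_i=\Phi\pi_i'$. The three conclusions of Lemma 7, together with (6), give the following.

1. A nonzero word of $C'$ has weight greater than $3(1-\epsilon)w$, so its image has at most $\rho n$ zeros. Thus $C$ is nonzero and has relative distance at least $\Delta$.
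2. For $v_1,v_2\in C'$, the words $\pi_1-\Phi v_1$ and $\pi_2-\Phi v_2$ have fewer than $an$ common zeros. Thus there is no $\delta$-correlated agreement.
3. Modulo $C$, the word $\pi_1+\alpha_x\pi_2$ is a multiple of $\Phi x$, which has at least $an$ zeros. Thus it is $\delta$-close to $C$. □

**Remark 1.** Taking $q\ge2^n$, Theorem 8 rules out every error bound $2^{o(n)}/q$ for general linear codes at a fixed radius above $\delta^*$. It does not show that a constant fraction of the line can be bad.

## 6 Batching and folding

### 6.1 Mutual correlated agreement over affine spaces

Let $\pi_0,\dots,\pi_l\in\mathbb F_q^n$. Call $\mathbf z\in\mathbb F_q^l$ *bad* if some $B$ with $|B|\ge an$ satisfies $(\pi_0+\sum_iz_i\pi_i)[B]\in C[B]$, while $\pi_i[B]\notin C[B]$ for some $i$. A standard reduction to lines (see [Ben+20b, BCGM26]) extends our upper bounds with no dependence on $l$.

**Corollary 1.** *Under the hypotheses of Theorem 4 or Theorem 5, let $M$ be the bound given there. Then a uniform $\mathbf z\in\mathbb F_q^l$ is bad with probability at most $M/(q-1)$.*

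*Proof.* For each bad $\mathbf z$, fix a witness $B$. Some $i\ge1$ has $\pi_i[B]\notin C[B]$, since otherwise $\pi_0[B]\in C[B]$ as well. So
$$V_{\mathbf z}=\Big\{\mathbf v\in\mathbb F_q^l:\Big(\sum_iv_i\pi_i\Big)[B]\in C[B]\Big\}$$
is a proper subspace.

Choose $\mathbf y,\mathbf v\in\mathbb F_q^l$ and $\alpha\in\mathbb F_q$ independently and uniformly. Then $\mathbf z=\mathbf y+\alpha\mathbf v$ is uniform and independent of $\mathbf v$. If $\mathbf z$ is bad and $\mathbf v\notin V_{\mathbf z}$, then $\alpha\in\mathrm{Bad}_\delta(\pi_0+\sum_iy_i\pi_i,\sum_iv_i\pi_i)$. Hence $(1-1/q)\Pr[\mathbf z\text{ is bad}]\le M/q$. □

For foldable codes, the fold of a $\delta$-far word has the form $\pi_1+\alpha\pi_2$, where $\pi_1,\pi_2$ have no $\delta$-correlated agreement with the smaller code [GKL24, proof of Theorem 7]. So Theorems 4 and 5, applied to the smaller code, also bound the number of bad folding points.

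### 6.2 Numerical example

Take $\Delta=7/8$ and $\delta=\frac12-2^{-6}$, as in [GKL24, Section 6.4]. Then
$$L=2,\qquad\sigma=\tfrac{11}{192},\qquad a^3-\rho=3169\cdot2^{-18},\qquad M_0<865 .$$
For $n\ge2^{11}$, Theorem 4 gives at most $\frac{31}{32}n+2$ bad points. The bound of [GKL24] is $\frac{14}9\,2^{18}n$. By Theorem 6, our bound $2(E+1)$ is the exact worst case for large $n$ and $q>2n$.

With $n=2^{24}$, $l=28$ and $q>2^{183}$, Corollary 1 bounds the batching error by $2^{-159}$. The corresponding bound in [GKL24] is about $2^{-135.6}$. These figures concern the batching step only, and the query error of a protocol must be added to them.

## References

[ABF26] G. Arnon, D. Boneh, G. Fenzi. Open problems in list decoding and correlated agreement. ePrint 2026/680.

[Ame+17] S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. Ligero: Lightweight sublinear arguments without a trusted setup. CCS 2017. Extended version in Designs, Codes and Cryptography, 2023.

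[Arn+24] G. Arnon, A. Chiesa, G. Fenzi, E. Yogev. WHIR: Reed–Solomon proximity testing with super-fast verification. ePrint, 2024.

[Bal23] I. Balla. Small codes. arXiv:2305.19047.

[BCGM26] S. Bordage, A. Chiesa, Z. Guan, I. Manzur. All polynomial generators preserve distance with mutual correlated agreement. CCC 2026.

[Ben+20a] E. Ben-Sasson, L. Goldberg, S. Kopparty, S. Saraf. DEEP-FRI: Sampling outside the box improves soundness. ITCS 2020.

[Ben+20b] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. Proximity gaps for Reed–Solomon codes. FOCS 2020.

[Ben+25] E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, S. Saraf. On proximity gaps for Reed–Solomon codes. ePrint, 2025.

[BGLR24] V. Bhattiprolu, V. Guruswami, E. Lee, X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

[BKS18] E. Ben-Sasson, S. Kopparty, S. Saraf. Worst-case to average case reductions for the distance to a code. CCC 2018.

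[Cas+26] I. Cascudo, D. Cozzo, D. Fiore, A. Guimarães, A. Li. ListFold: Field-agnostic polynomial commitment with improved mutual correlated agreement. arXiv:2612.20259.

[CS25] E. Crites, A. Stewart. On Reed–Solomon proximity gaps conjectures. ePrint, 2025.

[DMS03] I. Dumer, D. Micciancio, M. Sudan. Hardness of approximating the minimum distance of a linear code. IEEE Trans. Inf. Theory, 2003.

[Gao+25] Y. Gao, D. Cai, Y. Xu, H. Kan. From list-decodability to proximity gaps. ePrint, 2025.

[GG25] R. Goyal, V. Guruswami. Optimal proximity gaps for subspace-design codes and (random) Reed–Solomon codes. ECCC TR25-166.

[GKL24] Y. Gao, H. Kan, Y. Li. Linear proximity gap for linear codes within the 1.5 Johnson bound. ePrint, 2024. Statement numbers refer to the version of November 28, 2024.

[GYXK26] Y. Gao, H. Yang, Y. Xu, H. Kan. List-decoding counterexamples yield lower bounds on mutual correlated agreement error. arXiv:2607.10572.

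[Hab25] U. Haböck. A note on mutual correlated agreement for Reed–Solomon codes. ePrint 2025/2110.

[Hir85] J. W. P. Hirschfeld. *Finite Projective Spaces of Three Dimensions*. Oxford University Press, 1985.

[Jer26] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.

[Jo26] S. Jo. Reed–Solomon mutual correlated agreement beyond the Johnson radius. ePrint 2026/1432.

[LN97] R. Lidl, H. Niederreiter. *Finite Fields*, 2nd ed. Cambridge University Press, 1997.

[RVW13] G. Rothblum, S. Vadhan, A. Wigderson. Interactive proofs of proximity: Delegating computation in sublinear time. STOC 2013.

[Wei91] V. K. Wei. Generalized Hamming weights for linear codes. IEEE Trans. Inf. Theory, 1991.

[Wel74] L. R. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory, 1974.

[Zei24] H. Zeilberger. Khatam: Reducing the communication complexity of code-based SNARKs. ePrint 2024/1843, and later revisions.
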